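\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The exact Berry-Esseen rate for self-normalized least squares in a stable AR(1) process with martingale noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the self-normalized least-squares estimator in a stable first-order autoregression. The noise is a martingale difference sequence with constant conditional variance and bounded moments of order $2p$, $p>1$. The worst-case Kolmogorov distance to the normal law is shown to be of exact order $n^{-\kappa}$, where $\kappa=(p-1)^2/(p^2+(p-1)^2)$. The lower bound is attained by stationary ergodic noise. It follows that the bound of Fan and Shao for this model is false as stated when $1<p<2$, has the optimal exponent when $p=2$, and can be improved by a power of $n$ when $p>2$.
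\end{abstract}

\begin{keyword}
Self-normalized martingales, Berry-Esseen bounds, lower bounds, autoregressive process, stationary sequences
\MSC Primary 60F05; 60G42; Secondary 62M10
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $(\eps_i,\F_i)_{i\ge1}$ be a sequence of martingale differences with constant conditional variance. By scaling, we may suppose that
\begin{equation}\label{noise}
\E[\eps_i|\F_{i-1}]=0\quad\text{and}\quad \E[\eps_i^2|\F_{i-1}]=1\quad\text{a.s.}
\end{equation}
For $|\theta|<1$, set $Y_0=0$, $Y_i=\theta Y_{i-1}+\eps_i$, and
\[
M_n=\sum_{i=1}^nY_{i-1}\eps_i,\qquad V_n=\sum_{i=1}^nY_{i-1}^2 .
\]
The least-squares estimator of $\theta$ is $\widehat\theta_n=V_n^{-1}\sum_{i=1}^nY_{i-1}Y_i$, and its self-normalized error is
\[
T_n=(\widehat\theta_n-\theta)\sqrt{V_n}=M_n/\sqrt{V_n}.
\]
Here and below, a ratio with a zero denominator is taken to be $0$. For the asymptotic normality of $T_n$, see Lai and Wei \cite{LW82}. For i.i.d.\ noise satisfying moment and smoothness conditions, Bose \cite{Bo88} studied Edgeworth corrections for the estimator. Our concern is the size of
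\[
\Delta_n=\sup_{x\in\mathbf R}\big|\PP(T_n\le x)-\Phi(x)\big|
\]
when only (\ref{noise}) and a moment bound are assumed. As usual, $\Phi$ is the standard normal distribution function.

Convergence in the martingale central limit theorem can be much slower than for independent summands. The general bound under moment conditions is due to Heyde and Brown \cite{HB70} and Haeusler \cite{H88}. With constant conditional variances and bounded third moments, the best rate is $n^{-1/4}$; see Bolthausen \cite{B82}. With constant conditional variances and bounded moments of order $s>2$, Dedecker, Merlev\`ede and Rio \cite{DMR22} gave a lower bound of order $n^{-(s-2)/(2s-2)}$ and matched it for $s<3$. The examples behind these lower bounds are not stationary.

Fan and Shao \cite{FS18} extended the bound of \cite{HB70,H88} to self-normalized martingales and applied it to $T_n$. Their Theorem 3.1 asserts that, for stationary noise satisfying (\ref{noise}) and $\E|\eps_1|^{2p}<\infty$ with $p>1$,
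\begin{equation}\label{FS}
\Delta_n=O\Big(\big(n^{1-p}+n^{-p}\,\E|V_n-\E V_n|^p\big)^{1/(2p+1)}\Big).
\end{equation}
(We refer to the arXiv version of \cite{FS18}, and our index $n$ is their $n+1$.) They proved that their general inequality is optimal, but did not address the optimality of (\ref{FS}). We know of no lower bound for $\Delta_n$ that exploits the dependence of the noise.

In this paper we find the exact worst-case order of $\Delta_n$ under (\ref{noise}) and a bound on the moments of order $2p$, for every $p>1$ and every fixed $|\theta|<1$. It is $n^{-\kappa}$, where
\begin{equation}\label{kappa}
\kappa=\kappa(p)=\frac{(p-1)^2}{p^2+(p-1)^2}=\frac{r-2}{2r-2},\qquad r=\frac{2p^2}{2p-1}.
\end{equation}
The number $r\in(2,2p)$ is the order of the moments that the products $Y_{i-1}\eps_i$ are guaranteed to have. It is smaller than $2p$ because a large value of the noise may announce a much larger one without any change in the conditional variance. Our examples exploit this, and they show in particular that (\ref{FS}) fails for $1<p<2$.

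Several ideas are borrowed. The upper bound follows Bolthausen's inductive form of Lindeberg's method \cite{B82}, with a corrector of Gordin's type \cite{G69} for the variance. The random normalization is removed as in \cite{FS18}. When $r\le3$, our Lemma \ref{lmom} combined with Corollary 3.1 of \cite{DMR22} would give the upper bound up to a logarithmic factor, but that result does not reach rates faster than $n^{-1/4}$. The device of holding a martingale almost still by means of rare jumps comes from the examples in \cite{B82,DMR22}. Those examples act during the last steps before a known horizon. A stationary sequence does not know where the sample begins or ends, so we trigger the jumps from a sliding window of past values.

Section \ref{sec2} presents the upper and lower bounds. Section \ref{sec3} applies them to the Studentized estimator and to (\ref{FS}). The proofs occupy Section \ref{sec4}.

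\section{Main results}\label{sec2}

For $p>1$ and $K\ge1$, let $\mathcal N_p(K)$ be the class of sequences satisfying (\ref{noise}) and $\sup_i\E|\eps_i|^{2p}\le K$. The $\sigma$-field $\F_0$ need not be trivial. The upper bound requires no stationarity.

\begin{theorem}\label{th1}
Let $p>1$, $|\theta|<1$ and $K\ge1$. There is a constant $C$, depending only on $p,\theta,K$, such that every noise in $\mathcal N_p(K)$ satisfies
\[
\Delta_n\le C\,n^{-\kappa},\qquad n\ge1 .
\]
If in addition the $\eps_i$ are identically distributed, then $\Delta_n=o(n^{-\kappa})$.
\end{theorem}

When $K=1$, the noise consists of independent random signs. For every larger $K$, the rate $n^{-\kappa}$ is attained, and the error can be placed near any prescribed quantile.

\begin{theorem}\label{th2}
Let $p>1$, $|\theta|<1$, $K>1$, and let $I$ be an interval of positive length. There are $c>0$ and $n_0$, depending only on $p,\theta,K,I$, with the following property. For each $n\ge n_0$ there is a bounded, conditionally symmetric, stationary and ergodic noise in $\mathcal N_p(K)$ for which
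\[
\sup_{x\in I}\big|\PP(T_n\le x)-\Phi(x)\big|\ge c\,n^{-\kappa}.
\]
\end{theorem}

The noise in Theorem \ref{th2} depends on $n$. The next theorem shows that, for one fixed stationary noise, the conclusion $o(n^{-\kappa})$ cannot be strengthened.

\begin{theorem}\label{th3}
Let $p>1$, $|\theta|<1$, $K>1$, and let $(b_n)$ be positive numbers tending to $0$. There is a stationary ergodic noise in $\mathcal N_p(K)$ such that $\Delta_n\ge b_n\,n^{-\kappa}$ for infinitely many $n$.
\end{theorem}

\section{Applications}\label{sec3}

\subsection{Application to the Studentized estimator}

In practice the variance of the noise is estimated from the residuals. Put
\[
\widehat\sigma_n^2=\frac1n\sum_{i=1}^n(Y_i-\widehat\theta_nY_{i-1})^2\quad\text{and}\quad \widehat T_n=T_n/\widehat\sigma_n .
\]

\begin{corollary}\label{co1}
Theorems \ref{th1}, \ref{th2} and \ref{th3} remain true with $\widehat T_n$ in place of $T_n$.
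\end{corollary}

The proofs below treat both statistics at once, by means of Lemma \ref{lnorm}.

\subsection{Application to the bound of Fan and Shao}

The rate in (\ref{FS}) is never smaller than $n^{-(p-1)/(2p+1)}$. By (\ref{Vmom}) below, it has exactly this order when $p\le2$. Moreover,
\[
\kappa-\frac{p-1}{2p+1}=\frac{(p-1)(p-2)}{(2p^2-2p+1)(2p+1)} .
\]
Theorem \ref{th1}, and Theorem \ref{th3} with $b_n=1/\log(n+1)$, therefore give the following.

\begin{corollary}\label{co2}
Fix $|\theta|<1$, and consider stationary noises satisfying (\ref{noise}) and $\E|\eps_1|^{2p}<\infty$.

\emph{(i)} If $1<p<2$, then (\ref{FS}) fails for some ergodic noise.

\emph{(ii)} If $p=2$, then (\ref{FS}) holds, and its exponent $1/5$ cannot be increased.

\emph{(iii)} If $p>2$, then for every noise $\Delta_n$ is smaller than the rate in (\ref{FS}) by a power of $n$.
\end{corollary}

For example, with three moments (\ref{FS}) asserts the rate $n^{-1/8}$, whereas the correct exponent is $1/10$. The gap in \cite{FS18} is in their inequality (31), where $\E|Y_i\eps_{i+1}|^{2p}$ is controlled by $\E|Y_i|^{2p}$. This is legitimate when the conditional moments of order $2p$ of the noise are bounded, but not in general. Their Theorems 2.1 and 2.2 on general martingales are not affected.

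\section{Proofs of theorems}\label{sec4}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p,\theta,K$, and $N$ is a standard normal variable independent of everything else. Put
\[
q=2p,\qquad v=\frac1{1-\theta^2},\qquad X_j=Y_{j-1}\eps_j,\qquad \xi_j=(1+|Y_{j-1}|)(1+|\eps_j|),
\]
\[
\delta_n=\sup_x\big|\PP(M_n\le x\sqrt{vn})-\Phi(x)\big|,\qquad \delta_n^*=\max_{n/4\le i\le n}\delta_i .
\]
Note that $|X_j|\le\xi_j$, $|Y_j|\le\xi_j$ and $\E[\xi_j^2|\F_{j-1}]\le8(1+Y_{j-1}^2)$. We shall use the identities
\begin{equation}\label{ident}
r-2=\frac{(q-2)^2}{2q-2},\qquad \big(n^{1/2-\kappa}\big)^{2-r}=n^{-\kappa}.
\end{equation}

\subsection{Preliminary lemmas}

In this subsection the noise is an arbitrary member of $\mathcal N_p(K)$.

\begin{lemma}\label{lmom}
We have $\E|Y_j|^q\le C$. With $\rho=(q-2)/(2q-2)$, every event $B$ satisfies
\[
\E[\xi_j^r\one_B]\le C\big(\E[(1+|\eps_j|)^q\one_B]\big)^{\rho}.
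\]
In particular, $\E\xi_j^r\le C$.
\end{lemma}

\noindent\emph{Proof.} The first bound is Minkowski's inequality applied to $Y_j=\sum_{i\le j}\theta^{j-i}\eps_i$. Since $r=q(1-\rho)=2(1-\rho)+q\rho$,
\[
\xi_j^r=\big((1+|Y_{j-1}|)^q(1+|\eps_j|)^2\big)^{1-\rho}\big((1+|\eps_j|)^q\big)^{\rho}.
\]
By (\ref{noise}), $\E[(1+|Y_{j-1}|)^q(1+|\eps_j|)^2]\le4\E(1+|Y_{j-1}|)^q\le C$. H\"older's inequality completes the proof. \hfill$\Box$

\medskip
The next lemma shows that the random normalization is of lower order.

\begin{lemma}\label{lnorm}
Let $\beta=\min(p-1,p/2)$ and $\kappa'=\beta/(p+1)$. Then $\kappa<\kappa'<1/2$ and
\begin{equation}\label{Vmom}
\E|V_n-vn|^p\le Cn^{p-\beta}.
\end{equation}
Let $T$ be $T_n$ or $\widehat T_n$, and let $(U,U')$ be the pair $(T,M_n/\sqrt{vn})$ in either order. For some $\eta_n=Cn^{-\kappa'}$, all $n\ge C$ and all $x$,
\begin{equation}\label{transfer}
\PP(U\le x-\eta_n|x|)-\eta_n\le\PP(U'\le x)\le\PP(U\le x+\eta_n|x|)+\eta_n .
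\end{equation}
In particular, $\big|\sup_x|\PP(T\le x)-\Phi(x)|-\delta_n\big|\le Cn^{-\kappa'}$.
\end{lemma}

\noindent\emph{Proof.} The inequality $\kappa<\kappa'$ reduces to $p^2-2p+2>0$ when $p\le2$, and to $3p-2>0$ when $p\ge2$. Summing $Y_j^2=\theta^2Y_{j-1}^2+2\theta X_j+\eps_j^2$ gives
\[
V_n/v-n=\sum_{j=1}^n(\eps_j^2-1)+2\theta M_n-Y_n^2 .
\]
By Burkholder's inequality, the sum on the right has $p$th absolute moment at most $Cn^{\max(1,p/2)}=Cn^{p-\beta}$. Since $r>\max(2,p)$, the same inequality and Lemma \ref{lmom} give $\|M_n\|_p\le\|M_n\|_r\le C\sqrt n$. This proves (\ref{Vmom}).

Let $\eta=n^{-\kappa'}$. By Markov's inequality, outside an event of probability at most $C\eta^{-p}n^{-\beta}+C/(\eta n)\le C\eta$, we have
\[
\Big|\frac{V_n}{vn}-1\Big|\le\eta,\qquad\Big|\frac1n\sum_{j=1}^n\eps_j^2-1\Big|\le\eta,\qquad M_n^2\le\eta n^2 .
\]
As $n\widehat\sigma_n^2=\sum_{j\le n}\eps_j^2-M_n^2/V_n$, it follows there that $U=WU'$ with $W>0$ and $|W-1|\le C\eta$. This gives (\ref{transfer}). The last assertion follows from $\sup_x|\Phi(x\pm\eta_n|x|)-\Phi(x)|\le C\eta_n$. \hfill$\Box$

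\medskip
Now fix $n\ge4$, $\ell\ge1$ and $x\in\mathbf R$. Let $u$ be one of the functions
\[
u_1(m,s)=\Phi\Big(\frac{x-m}{\sqrt s}\Big),\qquad u_2(m,s)=\frac{\ell}{\sqrt s}\exp\Big(-\frac{(m-x)^2}{2s}\Big),
\]
defined for $m\in\mathbf R$ and $s\ge\ell^2$. Both take values in $[0,1]$ and satisfy
\begin{equation}\label{heat}
\partial_su=\tfrac12\partial_m^2u,\qquad|\partial_m^ku|\le Cs^{-k/2}e^{-|m-x|/\sqrt s},\quad1\le k\le4 .
\end{equation}
For $u_2$ the bound holds with an extra factor $\ell/\sqrt s$. Define
\[
\lambda_j^2=\ell^2+v(n-j),\qquad s_j=\lambda_j^2+vY_j^2,\qquad g_\lambda(m)=\exp\Big(-\frac{|m-x|}{\lambda\sqrt{1+v}}\Big).
\]
Comparison with integrals gives
\begin{equation}\label{sums}
\sum_{j=1}^n\lambda_j^{-2}\le C\log n,\qquad\sum_{j=1}^n\lambda_j^{-b}\le C_b\,\ell^{2-b}\quad(b>2).
\end{equation}

\begin{lemma}\label{lexp}
There are random variables $R_1,\dots,R_n$ such that
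\begin{equation}\label{cond}
\E[R_j|\F_{j-1}]=\E[u(M_j,s_j)|\F_{j-1}]-u(M_{j-1},s_{j-1}),
\end{equation}
and the following bounds hold.

\emph{(i)} $|R_j|\le C\xi_j^2\lambda_j^{-2}$. If $u=u_2$, then $|R_j|\le C\xi_j^2\ell\lambda_j^{-3}$.

\emph{(ii)} On $\{\xi_j\le\lambda_j\}$, $|R_j|\le C\xi_j^3\lambda_j^{-3}g_{\lambda_j}(M_{j-1})$.
\end{lemma}

\noindent\emph{Proof.} Since $v(1-\theta^2)=1$,
\[
d_j:=s_j-s_{j-1}=-Y_{j-1}^2+v(2\theta X_j+\eps_j^2-1).
\]
Thus $|d_j|\le C\xi_j^2$ and $\E[d_j|\F_{j-1}]=-Y_{j-1}^2=-\E[X_j^2|\F_{j-1}]$. Set
\[
R_j=u(M_j,s_j)-u-X_j\partial_mu-\tfrac12X_j^2\partial_m^2u-d_j\partial_su ,
\]
where $u$ and its derivatives are evaluated at $(M_{j-1},s_{j-1})$. The heat equation yields (\ref{cond}).

Both $s_{j-1}$ and $s_j$ are at least $\lambda_j^2$. Changing first $m$ and then $s$, we get
\[
|R_j|\le C\xi_j^2\sup\{|\partial_m^2u(m,s)|:\ m\in\mathbf R,\ s\ge\lambda_j^2\},
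\]
which gives (i). If $\xi_j\le\lambda_j$, then on the segment from $(M_{j-1},s_{j-1})$ to $(M_j,s_j)$ we have $\lambda_j^2\le s\le(1+v)\lambda_j^2$ and $|m-M_{j-1}|\le\lambda_j$. By Taylor's formula and (\ref{heat}),
\[
|R_j|\le C(\xi_j^3\lambda_j^{-3}+\xi_j^4\lambda_j^{-4})\,g_{\lambda_j}(M_{j-1}),
\]
which gives (ii). \hfill$\Box$

\medskip
We also need a concentration estimate weighted by the conditional variance.

\begin{lemma}\label{lconc}
For $\lambda\ge1$ and $n/2\le j\le n$,
\begin{equation}\label{conc1}
\E[(1+Y_j^2)g_\lambda(M_j)]\le C\big(\lambda/\sqrt n+\delta_n^*+\lambda^{2-r}\big).
\end{equation}
For $1\le j\le n$,
\begin{equation}\label{conc2}
\E[\xi_j^2g_{\lambda_j}(M_{j-1})]\le C\big(\lambda_j/\sqrt n+\delta_n^*+\lambda_j^{2-r}\big).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} The function $g=g_\lambda$ has total variation $2$ and integral at most $C\lambda$. Hence $\E g(M_i)\le C\lambda/\sqrt n+2\delta_n^*$ for $n/4\le i\le n$.

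Choose $\eta>0$ and $\varrho\in(0,1)$ with $e^\eta\theta^2\le\varrho$, and put $\mu_i=\E[Y_i^2g(M_i)]$. On $\{\xi_i\le\eta\lambda\}$ we have $g(M_i)\le e^\eta g(M_{i-1})$. Also, $\E[Y_i^2|\F_{i-1}]=\theta^2Y_{i-1}^2+1$. Therefore, for $n/4+1\le i\le n$,
\begin{align*}
\mu_i&\le\varrho\mu_{i-1}+e^\eta\E g(M_{i-1})+\E[\xi_i^2\one_{\{\xi_i>\eta\lambda\}}]\\
&\le\varrho\mu_{i-1}+C\big(\lambda/\sqrt n+\delta_n^*+\lambda^{2-r}\big).
\end{align*}
Iterate from $\mu_{\lceil n/4\rceil}\le v$. The initial value contributes at most $v\varrho^{n/4-1}\le C/\sqrt n$, and (\ref{conc1}) follows.

If $j-1\ge n/2$, then (\ref{conc2}) follows from (\ref{conc1}) by conditioning on $\F_{j-1}$. Otherwise $\lambda_j^2\ge n/2$, and (\ref{conc2}) holds because $\E\xi_j^2\le C$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

By Lemma \ref{lnorm}, it suffices to prove both assertions for $\delta_n$. We use Lemma 1 of Bolthausen \cite{B82}: for any random variables $U$ and $\zeta$,
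\[
\sup_x|\PP(U\le x)-\Phi(x)|\le c_1\sup_x|\PP(U+\zeta\le x)-\Phi(x)|+c_2\big\|\E[\zeta^2|U]\big\|_\infty^{1/2},
\]
where $c_1$ and $c_2$ are absolute constants. Take $u=u_1$, $1\le\ell\le\sqrt n$, and
\[
U=\frac{M_n}{\sqrt{vn}},\qquad\zeta=\Big(\frac{\ell^2+v\min(Y_n^2,\ell^2)}{vn}\Big)^{1/2}N .
\]
Then $\PP(U+\zeta\le x/\sqrt{vn})$ differs from $\E u(M_n,s_n)$ by at most $\PP(|Y_n|>\ell)\le C\ell^{-q}$. Moreover, $u(M_0,s_0)=\Phi(x/\sqrt{\ell^2+vn})$ differs from $\Phi(x/\sqrt{vn})$ by at most $C\ell^2/n$. Summing (\ref{cond}) over $j$, we obtain
\begin{equation}\label{smooth}
\delta_n\le C\Big(\frac{\ell}{\sqrt n}+\ell^{-q}+\sup_x\sum_{j=1}^n\E|R_j|\Big).
\end{equation}

Let $\ell=n^{1/2-\kappa}$ and $H_n=1+\max_{i\le n}i^\kappa\delta_i$. Since $\lambda_j\ge\ell$, (\ref{ident}) and (\ref{conc2}) give
\[
\E[\xi_j^2g_{\lambda_j}(M_{j-1})]\le CH_n\lambda_j/\sqrt n .
\]
Put $\alpha=\min(1,r-2)$ and $\gamma=1-\alpha/(r-2)$. Then $0\le\gamma<\alpha\le1$ and $2+\alpha=2\gamma+r(1-\gamma)$. By Lemma \ref{lexp} and H\"older's inequality,
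\begin{align}
\E|R_j|&\le C\lambda_j^{-2-\alpha}\,\E[\xi_j^{2+\alpha}g_{\lambda_j}(M_{j-1})]+C\lambda_j^{-r}\,\E\xi_j^r\nonumber\\
&\le C\lambda_j^{-2-\alpha}\big(H_n\lambda_j/\sqrt n\big)^\gamma(\E\xi_j^r)^{1-\gamma}+C\lambda_j^{-r}\,\E\xi_j^r .\label{Rj}
\end{align}
By (\ref{ident}), $\ell^{-\alpha}=n^{-\kappa(1-\gamma)}$. Hence Lemma \ref{lmom} and (\ref{sums}) give
\[
\sum_{j=1}^n\E|R_j|\le CH_n^\gamma\,\ell^{-\alpha}(\ell/\sqrt n)^\gamma+C\ell^{2-r}\le CH_n^\gamma\,n^{-\kappa}.
\]
By (\ref{smooth}), $n^\kappa\delta_n\le CH_n^\gamma$ for $n\ge4$, and this is trivial for $n<4$. As $H_n$ is finite and nondecreasing, we get $H_n\le1+CH_n^\gamma$. Since $\gamma<1$, it follows that $H_n\le C$, that is,
\begin{equation}\label{upper}
\delta_n\le Cn^{-\kappa}\quad\text{for every noise in }\mathcal N_p(K).
\end{equation}

Suppose now that the $\eps_i$ are identically distributed. Since $\PP(\xi_j>\log n)\le C/\log n$, Lemma \ref{lmom} shows that
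\[
\omega_n:=\sup_j\E[\xi_j^r\one_{\{\xi_j>\log n\}}]\longrightarrow0 .
\]
Fix $\eta\in(0,1)$ and take $\ell=\eta n^{1/2-\kappa}$. By (\ref{upper}), the left side of (\ref{conc2}) is at most $C_\eta\lambda_j/\sqrt n$. For large $n$, Lemma \ref{lexp}(ii) and (\ref{sums}) then show that the events $\{\xi_j\le\log n\}$ contribute at most $C_\eta(\log n)^2/\sqrt n$ to $\sum_j\E|R_j|$. On their complements, the computation (\ref{Rj}) applies with $\omega_n$ in place of $\E\xi_j^r$, and the contribution is $o(n^{-\kappa})$. By (\ref{smooth}), $\limsup_n n^\kappa\delta_n\le C\eta$. Letting $\eta\to0$ finishes the proof.

\subsection{Proof of Theorem \ref{th2}}

We may assume that $K\le2$. Fix an interior point $x_0$ of $I$. Constants may now depend on $x_0$, but not on the numbers $\Lambda\ge2$ and $A\ge1$, which will be chosen in this order. Throughout, $n$ is large, and the $o(\cdot)$ terms refer to $n\to\infty$ with $\Lambda$ and $A$ fixed. Put
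\[
x=x_0\sqrt{vn},\qquad\ell=An^{1/2-\kappa},\qquad h=\lceil\Lambda^2\ell^2\rceil ,
\]
and define $y,z>0$ by
\[
yz=\Lambda\ell,\qquad z^{q-2}=y^q .
\]
By (\ref{ident}), $y^{q-2}=(\Lambda\ell)^{r-2}=(\Lambda A)^{r-2}n^\kappa$. Both $y$ and $z/y=y^{2/(q-2)}$ grow like positive powers of $n$. In particular, $y^2=o(\ell)$. Also, $h=o(n)$ and $z\le n$. Finally, set
\[
\pi_n=(K-1)y^{2-q}=(K-1)(\Lambda A)^{2-r}n^{-\kappa}\le n^{-\kappa}.
\]

\emph{Step 1: construction.} For $b\ge1$, let $\nu_b$ be the law with mass $1/(2b^2)$ at each of $\pm b$ and the remaining mass at $0$. It is symmetric, has variance $1$, and has $q$th absolute moment $b^{q-2}$. We construct a block $e_1,\dots,e_{2n}$ recursively. For $0\le a\le t$, write
\[
Y_{a,t}=\sum_{i=a+1}^t\theta^{t-i}e_i,\qquad M_{a,t}=\sum_{i=a+1}^tY_{a,i-1}e_i,\qquad\overline Y_t=\sum_{i=1}^t|\theta|^{t-i}|e_i| .
\]
Thus $Y_{a,t}$ and $M_{a,t}$ belong to the autoregression started from $0$ at time $a$.

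Let $\mathcal T$ be the set of even integers in $[n,3n/2]$. For $t\in\mathcal T$, define
\[
B_t=\big\{\overline Y_t\le y/4\big\}\cap\big\{|M_{a,t}-x|\le\ell/4\ \text{ for all }\ t-n\le a\le t-n+h\big\}.
\]
At time $t$, toss an independent coin with success probability $\pi_n/\max(\pi_n,\PP(B_t))$. Let $D_t$ be the event that $B_t$ occurs and the toss succeeds. Given the past, including the tosses, the variables are drawn as follows.
\begin{itemize}
\item On $D_t$, the variable $e_{t+1}$ has law $\nu_y$.
\item On $D_t\cap\{e_{t+1}\ne0\}$, the variable $e_{t+2}$ has law $\nu_z$.
\item In all other cases, $e_i$ has law $\nu_1$.
\end{itemize}
In particular, $e_1,\dots,e_n$ are independent random signs. Since $\PP(D_t)\le\pi_n$,
\[
\E|e_{t+1}|^q\le1+\pi_ny^{q-2}=K,\qquad\E|e_{t+2}|^q\le1+\pi_ny^{-2}z^{q-2}=K .
\]

Concatenate independent copies of the block to obtain $(e_i)_{i\in\mathbf Z}$. Let $J$ be independent of this sequence and uniform on $\{0,\dots,2n-1\}$, and set $\eps_i=e_{J+i}$. Let $\F_i$ be generated by $J$ and by all variables and tosses up to time $J+i$. The noise $(\eps_i)$ is stationary, conditionally symmetric and bounded by $z$, and it belongs to $\mathcal N_p(K)$. It is ergodic, because a shift-invariant event has the same probability for every value of $J$, and this probability is $0$ or $1$ as the blocks are i.i.d.

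\emph{Step 2: the choice of $A$.} We show that, given $\Lambda$, one can choose $A$ so that
\begin{equation}\label{freq}
\PP(D_t)=\pi_n\quad\text{for all }t\in\mathcal T .
\end{equation}
Put $t_0=t-n$ and $t_1=t_0+h\le3n/4$, and let
\[
G=\Big\{\max_{t_0\le a\le t_1}|M_{t_0,a}|\le\ell/20\Big\}.
\]
This event involves only random signs, and its probability does not depend on $t$. For such noise, $M_j$ has bounded increments, and $V_j/j\to v$ in probability by (\ref{Vmom}). By the martingale invariance principle (see \cite[Chapter 4]{HH80}), $(M_{\lfloor sh\rfloor}/\sqrt{vh})_{0\le s\le1}$ converges in law to Brownian motion. As $\ell/\sqrt h\to1/\Lambda$, we get $\PP(G)\ge c_\Lambda>0$, where $c_\Lambda$ depends only on $\Lambda$ and $\theta$.

For $0\le a\le b\le k\le2n$,
\[
M_{a,k}=M_{a,b}+M_{b,k}+Y_{a,b}\sum_{i=b+1}^k\theta^{i-b-1}e_i .
\]
If $b\le3n/4$, the last term is bounded by a constant, because $|e_i|=1$ for $1\le i\le n$ and $|e_i|\le n$ for all $i$. Applying this twice, we find that for $t_0\le a\le t_1$,
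\[
\big|M_{a,t}-(M_{t_0,t_1}-M_{t_0,a}+M_{t_1,t})\big|\le C .
\]
Hence $B_t$ contains $G\cap\{|M_{t_1,t}-x|\le\ell/10\}\cap\{\overline Y_t\le y/4\}$.

Under $\PP(\cdot\,|G)$, the sequence $(e_{t_1+i})_{i\ge1}$ belongs to $\mathcal N_p(2/c_\Lambda)$. Applying (\ref{upper}) to it, with sample size $n-h\ge n/2$, gives
\[
\PP\big(|M_{t_1,t}-x|\le\ell/10\,\big|\,G\big)\ge c\,\ell/\sqrt n-C_\Lambda n^{-\kappa}=(cA-C_\Lambda)n^{-\kappa},
\]
where $C_\Lambda$ does not depend on $A$. By Minkowski's and Markov's inequalities, $\PP(\overline Y_t>y/4)\le Cy^{-q}=o(n^{-\kappa})$. Choose $A$ with $c_\Lambda(cA-C_\Lambda)\ge2$. Then $\PP(B_t)\ge n^{-\kappa}\ge\pi_n$, which proves (\ref{freq}).

\emph{Step 3: only the steps with law $\nu_z$ matter.} Apply Lemma \ref{lexp} to $(\eps_i)$ with $u=u_2$, and let
\[
f(m)=u(m,\ell^2)=e^{-(m-x)^2/(2\ell^2)} .
\]
Then $u(M_0,s_0)=\E f(\sqrt{vn}\,N)$. By (\ref{upper}) and (\ref{ident}), the right sides of (\ref{conc1}), with $\lambda=\ell$, and of (\ref{conc2}) are at most $C\ell/\sqrt n$ and $C\lambda_j/\sqrt n$, respectively. In particular, (\ref{heat}) gives
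\[
\E|u(M_n,s_n)-f(M_n)|\le C\ell^{-2}\,\E[Y_n^2g_\ell(M_n)]+\PP(|Y_n|>\ell)=o(n^{-\kappa}).
\]

Let $Z_j\in\F_{j-1}$ be the event that $\eps_j$ is drawn from $\nu_z$, and put $w_0=\sqrt{yz}$. On the event $Z_j^c\cap\{|Y_{j-1}|\le w_0\}$ we have
\[
\xi_j\le4yw_0=4\Lambda\ell\sqrt{y/z}\le\ell .
\]
By Lemma \ref{lexp}(ii), (\ref{conc2}) and (\ref{sums}), these events contribute at most
\[
C\,yw_0\,\frac{\log n}{\sqrt n}=C\Lambda A\,n^{-\kappa}\sqrt{y/z}\,\log n=o(n^{-\kappa})
\]
to $\sum_j\E|R_j|$. By Lemma \ref{lexp}(i), the events $\{|Y_{j-1}|>w_0\}$ contribute at most
\begin{align*}
C\sum_{j=1}^n\lambda_j^{-2}\,\E[Y_{j-1}^2\one_{\{|Y_{j-1}|>w_0\}}]&\le Cw_0^{2-q}\log n\\
&=Cy^{2-q}(y/z)^{(q-2)/2}\log n=o(n^{-\kappa}).
\end{align*}
Summing (\ref{cond}) over $j$, we conclude that
\begin{equation}\label{reduce}
\E f(M_n)-\E f(\sqrt{vn}\,N)=\sum_{j=1}^n\E[R_j\one_{Z_j}]+o(n^{-\kappa}).
\end{equation}

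\emph{Step 4: the choice of $\Lambda$.} On $Z_j$, (\ref{cond}) reads $\E[R_j|\F_{j-1}]=\Psi(\lambda_j^2;M_{j-1},Y_{j-1})$, where
\[
\Psi(s;m,w)=\int u\big(m+we,\,s+v(\theta w+e)^2\big)\,\nu_z(de)-u(m,s+v+vw^2).
\]
For fixed $j$, the position of $J+j$ within its block is uniformly distributed. If this position is $t+2$ with $t\in\mathcal T$, then the sample starts at position $t+2-j\ge0$ of the same block. Writing $\tau=n-j$, we obtain
\begin{equation}\label{swap}
\sum_{j=1}^n\E[R_j\one_{Z_j}]=\frac1{2n}\sum_{t\in\mathcal T}\E\big[\one_{D_t\cap\{e_{t+1}\ne0\}}\Gamma_t\big],
\end{equation}
where
\[
\Gamma_t=\sum_{\tau=0}^{n-1}\Psi(\ell^2+v\tau;m_\tau,w_\tau),\qquad(m_\tau,w_\tau)=(M_{a,t+1},Y_{a,t+1}),\quad a=t+2-n+\tau .
\]
We bound $\Gamma_t$ from below pointwise on $D_t\cap\{e_{t+1}\ne0\}$. On this event $|e_{t+1}|=y$, and $|Y_{a,t}|\le\overline Y_t\le y/4$ for $0\le a\le t$. Hence $|w_\tau|\le5y/4$ for every $\tau$. Write $s=\ell^2+v\tau$.

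\emph{Case 1}: $\tau>h-2$. The estimate in Lemma \ref{lexp}(i) gives
\[
|\Psi(s;m_\tau,w_\tau)|\le C(1+w_\tau^2)\,\ell s^{-3/2}\le Cy^2\ell s^{-3/2}.
\]
These terms sum to at most $Cy^2\ell/\sqrt h\le Cy^2/\Lambda$ in absolute value.

\emph{Case 2}: $\tau\le h-2$. Now $|w_\tau|\ge3y/4$. By the definition of $B_t$,
\[
|m_\tau-x|\le\ell/4+y^2/4\le\ell/2 .
\]
Since $u\ge0$, we may discard the atoms of $\nu_z$ at $\pm z$. With $(m,w)=(m_\tau,w_\tau)$, this gives
\[
\Psi(s;m,w)\ge u(m,s+v\theta^2w^2)-u(m,s+v+vw^2)-z^{-2}\ell s^{-1/2}.
\]
The two second arguments of $u$ lie in $[s,2s]$, and they differ by $v+w^2\ge y^2/2$. For $\sigma\in[s,2s]$ we have $(m-x)^2/\sigma\le1/4$, and so
\[
-\partial_\sigma u(m,\sigma)=\frac{\ell}{2\sigma^{3/2}}\Big(1-\frac{(m-x)^2}{\sigma}\Big)e^{-(m-x)^2/(2\sigma)}\ge c\,\ell s^{-3/2}.
\]
Therefore
\[
\Psi(s;m_\tau,w_\tau)\ge cy^2\ell s^{-3/2}-z^{-2}\ell s^{-1/2}.
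\]
The indices $\tau\le\ell^2$ alone show that the positive terms sum to at least $cy^2$. The negative terms sum to at most $Cz^{-2}\ell\sqrt h\le Cy^2/\Lambda$ in absolute value, because $yz=\Lambda\ell$.

The two cases give $\Gamma_t\ge(c-C/\Lambda)y^2$, with $c$ and $C$ independent of $\Lambda$ and $A$. Fix $\Lambda$ so that $C/\Lambda\le c/2$, and then fix $A$ as in Step 2.

\emph{Step 5: conclusion.} By (\ref{freq}), $\PP(D_t\cap\{e_{t+1}\ne0\})=\pi_ny^{-2}$, and $\mathcal T$ has at least $n/5$ elements. Thus (\ref{reduce}) and (\ref{swap}) yield a constant $c_0>0$, depending only on $p,\theta,K,x_0$, such that
\[
\E f(M_n)-\E f(\sqrt{vn}\,N)\ge4c_0n^{-\kappa}.
\]
The left side equals
\[
-\int\big(\PP(M_n\le m)-\Phi(m/\sqrt{vn})\big)f'(m)\,dm .
\]
We have $\int|f'|=2$, and the region $|m-x|>n^{-\kappa/2}\sqrt{vn}$ contributes at most $2\exp(-n^\kappa/(2A^2))$. Hence there is $x_n$ with $|x_n-x_0|\le n^{-\kappa/2}$ such that
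\begin{equation}\label{lower}
\delta_n\ge\big|\PP(M_n\le x_n\sqrt{vn})-\Phi(x_n)\big|\ge c_0n^{-\kappa}.
\end{equation}
Let $T$ be $T_n$ or $\widehat T_n$. By (\ref{transfer}), at one of the points $x'=x_n\pm\eta_n|x_n|$ we have
\[
|\PP(T\le x')-\Phi(x')|\ge c_0n^{-\kappa}-Cn^{-\kappa'}.
\]
Both points lie in $I$ for large $n$, and $\kappa'>\kappa$. This proves Theorem \ref{th2}.

\subsection{Proof of Theorem \ref{th3}}

Let $c_0$ be the constant in (\ref{lower}) for $x_0=0$, and let $C_0$ be the constant in (\ref{upper}). Fix $\eta\in(0,1/2]$ with $6\eta C_0\le c_0/4$, and put $\chi_k=(1-\eta)\eta^{k-1}$ for $k\ge1$. We shall choose integers $n_1<n_2<\cdots$ recursively. Let $P_k$ be the law of the bounded stationary noise constructed above for $n=n_k$, and let $L_k=\lceil n_k/\eta\rceil$.

Partition $\mathbf Z$ into intervals by a stationary renewal process in which an interval has type $k$, and length $L_k$, with probability proportional to $\chi_k/L_k$. The mean length is finite. A given site lies in an interval of type $k$ with probability $\chi_k$, and it is the first site of such an interval with probability $\chi_k/L_k$. The same holds for the last site.

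Fill each interval of type $k$ with an independent stretch of a process with law $P_k$. The resulting noise is stationary. It is ergodic, being a factor of a tower with integrable height over an i.i.d.\ sequence. Conditionally on the intervals and their types, it belongs to $\mathcal N_p(K)$, and so it also does unconditionally.

Let $n=n_k$. We distinguish three events, each determined by the intervals and their types.

\emph{Case 1}: $\{1,\dots,n\}$ lies in one interval of type $k$. This has probability $\chi_k(L_k-n+1)/L_k\ge\chi_k/2$. Conditionally, $(\eps_1,\dots,\eps_n)$ has its law under $P_k$, so the conditional value of $\delta_n$ is at least $c_0n^{-\kappa}$.

\emph{Case 2}: $\{1,\dots,n\}$ meets only intervals of types less than $k$. Then $\eps_1,\dots,\eps_n$ are bounded by a number determined by $n_1,\dots,n_{k-1}$. By (\ref{upper}) with $p+1$ in place of $p$, the conditional value of $\delta_n$ is at most $C_kn^{-\kappa(p+1)}$, where $C_k$ does not depend on $n_k,n_{k+1},\dots$. Note that the exponent $\kappa(\cdot)$ in (\ref{kappa}) is strictly increasing.

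\emph{Case 3}: neither of the above. Then either site $1$ lies in an interval of type greater than $k$, or $\{1,\dots,n\}$ contains an end site of an interval of type at least $k$. This has probability at most
\[
\sum_{i>k}\chi_i+2n_k\sum_{i\ge k}\frac{\chi_i}{L_i}\le6\eta\chi_k .
\]
The conditional value of $\delta_n$ is at most $C_0n^{-\kappa}$.

The distribution function of $M_n$ is the mixture of the three conditional distribution functions. By the triangle inequality and Lemma \ref{lnorm}, for $n=n_k$ and $T=T_n$ or $\widehat T_n$,
\[
\sup_x|\PP(T\le x)-\Phi(x)|\ge\frac{c_0\chi_k}4\,n^{-\kappa}-C_kn^{-\kappa(p+1)}-Cn^{-\kappa'} .
\]
Given $n_1,\dots,n_{k-1}$, choose $n_k$ so large that (\ref{lower}) applies and the right side is at least $b_{n_k}n_k^{-\kappa}$. This is possible because $b_n\to0$, and it completes the proof of Theorem \ref{th3}.

\end{document}
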